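# On Convergence in Bilevel Least Squares without the Moreau Envelope

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel least squares, the hypergradient is assembled from two estimated regression functions, so the outer loop is a projected stochastic gradient method with bias. The main theorem of El Khoury, Pauwels, Vaiter and Arbel bounds the stationarity of its iterates by the errors of the two regressions. We give an elementary proof of this theorem under the same hypotheses, and lower its constant from $18+12\sqrt2$ to $9$. The proof follows an explicit *shadow sequence* and needs only the descent lemma and basic properties of the Euclidean projection. We also give a short derivation of the accompanying rates for early-stopped two-layer ReLU networks, with no truncation and no density assumption.

## 1 Introduction

A bilevel problem evaluates an outer variable through the solution of a second optimization problem. In the functional formulation of Petrulionyte et al. [2], the inner variable is a function and the problem reads

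$$
\min_{\omega\in\Omega}\ \mathcal F(\omega):=L_{out}(h^\star_\omega),\qquad h^\star_\omega=\operatorname*{argmin}_{h\in L^2}L_{in}(\omega,h).\tag{OBO}
$$

El Khoury et al. [1] study (OBO) for squared losses. Their main result [1, Theorem 2.4] controls projected stochastic gradient descent (SGD) with a fixed batch size and arbitrary regression estimators. They then specialize it to networks in the neural tangent kernel (NTK) regime.

The difficulty comes from the projection, which turns centered noise into a step that is no longer centered. Applying the descent lemma to the iterates leaves a variance term that does not shrink with the stepsize [3]. The usual remedy [4], followed in [1], has three parts: construct proximal points of a weakly convex function, prove descent of its Moreau envelope, and compare the gradient of the envelope with the gradient mapping. We instead apply the ordinary descent lemma to a nearby sequence given by a one-line recursion.

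**Contributions.**

- **(i) An elementary proof of the main theorem.** We prove [1, Theorem 2.4] in full (Theorem 2.2). The argument has two steps and uses no envelope, proximal point, weak convexity or comparison theorem between stationarity measures.
- **(ii) A short route to the NTK rates.** Independently of (i), we bound the two regression errors (Proposition 3.1) and deduce the sample complexity (Corollary 3.2). The only result imported for this part is Bernstein's inequality.

## 2 Bilevel optimization with squared losses

### 2.1 Problem formulation

Let $(x,y,z)$ have law $\mathbb P$, write $L^2=L^2(\mathbb P_X)$, and let $\Omega\subset\mathbb R^d$ be nonempty, compact and convex. The objectives are

$$
L_{in}(\omega,h)=\tfrac12\mathbb E\,|h(x)-g_\omega(z)|^2,\qquad L_{out}(h)=\tfrac12\mathbb E\,|h(x)-y|^2 .
$$

Their minimizers are $h^\star_\omega(x)=\mathbb E[g_\omega(z)\mid x]$ and $b^\star(x)=\mathbb E[y\mid x]$. We keep the hypotheses of [1].

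**Assumption A.** On an open convex set containing $\Omega$, and for every $z$, the map $\omega\mapsto g_\omega(z)$ has an $L$-Lipschitz gradient, with $|g_\omega(z)|\le D$ and $\|\partial_\omega g_\omega(z)\|\le G$.

**Assumption B.** The response satisfies $|y|\le B$.

### 2.2 The algorithm

The following is Proposition 2.1 of [1]. We prove it directly in Appendix A.1.

**Proposition 2.1 (Hypergradient).** *Under Assumptions A and B,*

$$
\nabla\mathcal F(\omega)=\mathbb E\big[\partial_\omega g_\omega(z)\,(h^\star_\omega-b^\star)(x)\big],
$$

*and $\nabla\mathcal F$ is Lipschitz with constant $\mathcal L:=G^2+L(D+B)$.*

**Estimators.** Let $(\hat h_\omega)_{\omega\in\Omega}$ and $\hat b$ be any estimators, built from training data and possibly further randomness. Their errors are

$$
e_h=\mathbb E\sup_{\omega\in\Omega}\|\hat h_\omega-h^\star_\omega\|_{L^2}^2,\qquad e_b=\mathbb E\|\hat b-b^\star\|_{L^2}^2 .
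$$

**Iteration.** Fix $\omega_0\in\Omega$ and let $\Pi$ be the projection onto $\Omega$. At step $k$, draw $n_g$ i.i.d. pairs $(x_l,z_l)\sim\mathbb P_{XZ}$, independently of the estimators and of the past, and set

$$
\widehat\nabla_k=\frac1{n_g}\sum_{l=1}^{n_g}\partial_\omega g_{\omega_k}(z_l)\,(\hat h_{\omega_k}-\hat b)(x_l),\qquad \omega_{k+1}=\Pi(\omega_k-\eta\widehat\nabla_k).\tag{1}
$$

### 2.3 General convergence result

Stationarity is measured by the gradient mapping

$$
\mathcal G_{1/\mathcal L}(\omega)=\mathcal L\big(\omega-\Pi(\omega-\nabla\mathcal F(\omega)/\mathcal L)\big).
$$

Write $\Delta_{\mathcal F}=\mathcal F(\omega_0)-\min_\Omega\mathcal F$.

**Theorem 2.2 (Convergence of projected biased SGD).** *Under Assumptions A and B, for $0<\eta\le\frac1{2\mathcal L}$ and $K\ge1$, the iterates (1) satisfy*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_{1/\mathcal L}(\omega_k)\|^2\le 9\left[\frac{\Delta_{\mathcal F}}{\eta K}+4G^2(e_h+e_b)+\frac{4\mathcal LG^2\eta}{n_g}\Big((D+B)^2+2(e_h+e_b)\Big)\right].
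$$

This is [1, Theorem 2.4] with $9$ in place of $18+12\sqrt2$. Appendix A contains the whole proof.

**The shadow sequence.** For the analysis only, put $\bar\omega_0=\omega_0$ and

$$
\bar\omega_{k+1}=\Pi(\bar\omega_k-\eta w_k),\qquad w_k=\nabla\mathcal F(\omega_k)+\mathcal L(\bar\omega_k-\omega_k).\tag{2}
$$

The shadow uses the exact gradient at the true iterate and is pulled toward that iterate. This has two consequences.

First, $\nabla\mathcal F$ cancels when (2) is compared with (1). The distance between the sequences therefore obeys a linear contraction, which averages out the noise.

Second, $\bar\omega_k-w_k/\mathcal L=\omega_k-\nabla\mathcal F(\omega_k)/\mathcal L$. The shadow thus heads for the very point whose projection defines $\mathcal G_{1/\mathcal L}(\omega_k)$, and its descent controls that quantity directly.

## 3 Explicit statistical rates in the NTK regime

### 3.1 Network estimators

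**Architecture and initialization.** For $x\in\mathbb R^p$, let $\tilde x=(x,1)$ and

$$
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^m v_j\,\sigma(u_j^\top\tilde x)+a,\qquad \sigma=\max(0,\cdot),\quad \sigma'=\mathbf 1_{(0,\infty)} .
$$

The width $m$ is even. For $j\le m/2$, the initial $(u_j,v_j)$ are independent standard Gaussian vectors, and $(u_{j+m/2},v_{j+m/2})=(u_j,-v_j)$. Initially $a=0$, so $f_{\theta_0}=0$. The initialization is independent of the data and shared by all $\omega$. The limiting tangent kernel [10] is

$$
\mathsf K(x,x')=1+\mathbb E_{u\sim\mathcal N(0,I)}\big[\sigma(u^\top\tilde x)\sigma(u^\top\tilde x')+\tilde x^\top\tilde x'\,\sigma'(u^\top\tilde x)\sigma'(u^\top\tilde x')\big].
$$

**Training.** The parameters follow the gradient flow of $\frac1{2n}\sum_i(f_\theta(x_i)-Y_i)^2$. As in [1], we take the trajectories as given; they are understood as absolutely continuous solutions.

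The estimator $\hat h_\omega$ uses $n_{in}$ i.i.d. samples with labels $Y_i=g_\omega(z_i)$, width $m_h$ and stopping time $t_h$. The estimator $\hat b$ uses $n_{out}$ i.i.d. samples with labels $Y_i=y_i$, width $m_b$ and stopping time $t_b$.

### 3.2 Generalization bounds

Let $(\mu_i,e_i)$ be the eigenpairs with $\mu_i>0$ of the integral operator of $\mathsf K$ on $L^2$. For $h=\sum_ih_ie_i$, set $\|h\|_s^2=\sum_i\mu_i^{-s}h_i^2$.

**Assumption C.** The inputs lie in a compact set $\mathcal X\subset\{x\in\mathbb R^p:\|x\|\le A\}$.

**Assumption D.** For some $s_h,s_b\in(\frac1{p+1},2]$, we have $\sup_{\omega\in\Omega}\|h^\star_\omega\|_{s_h}\le R$ and $\|b^\star\|_{s_b}\le R$.

The symbol $\lesssim$ hides constants that depend only on $p,s_h,s_b,A,B,D,G,R$ and $\operatorname{diam}\Omega$.

**Proposition 3.1 (Regression errors).** *Let Assumptions A–D hold, let $n_{in},n_{out}\ge2$, and put $\gamma_h=\frac{p+1}{s_h(p+1)+p}$ and $\gamma_b=\frac{p+1}{s_b(p+1)+p}$. If $t_h=n_{in}^{\gamma_h}$, $t_b=n_{out}^{\gamma_b}$, $m_h\ge n_{in}^{31}$ and $m_b\ge n_{out}^{31}$, then*

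$$
e_h\lesssim(d\ln n_{in})^2\,n_{in}^{-s_h\gamma_h},\qquad e_b\lesssim(\ln n_{out})^2\,n_{out}^{-s_b\gamma_b}.
$$

The proof is in Appendix B. Since $\mathcal L\eta/n_g\le\frac12$, substitution into Theorem 2.2 gives the following.

**Corollary 3.2 (Sample complexity).** *In the setting of Proposition 3.1, for $0<\eta\le\frac1{2\mathcal L}$ and $K\ge1$,*

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_{1/\mathcal L}(\omega_k)\|^2\lesssim\frac{\Delta_{\mathcal F}}{\eta K}+\frac{\mathcal LG^2\eta(D+B)^2}{n_g}+G^2\left(\frac{(d\ln n_{in})^2}{n_{in}^{s_h\gamma_h}}+\frac{(\ln n_{out})^2}{n_{out}^{s_b\gamma_b}}\right).
$$

**Remark 3.3 (Truncation).** The corresponding results of [1] have fourth powers where ours have squares. They also assume a bounded input density and set the networks to zero outside an event $\mathcal E$. Any such truncation adds at most $D^2\Pr(\mathcal E^c)$ to $e_h$, or $B^2\Pr(\mathcal E^c)$ to $e_b$. The events in [1] are calibrated to make these terms no larger than the rates stated there, so those rates follow for the truncated estimators too. We do not reprove that calibration, and none of our results uses it.

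## 4 Related work

Ghadimi et al. [3] apply the descent lemma to the iterates and need large batches. Davis and Drusvyatskiy [4, 5] remove this need with the Moreau envelope. Their argument for unbiased gradients [5, Lemmas 2.3 and 2.7, Corollary 2.8] is the closest to ours. It is also the shortest earlier one we know whose noise term is a variance, as the factor $1/n_g$ requires. Our Step 1 is a nonexpansiveness computation of the same kind as their Lemma 2.7. They compare the iterate with an implicitly defined proximal point, and so also need a fixed-point identity for that point, envelope descent, and a separate theorem to return to the gradient mapping. Fatkhullin and He [6], like [1], combine the envelope with function values. Our Step 2 is a standard inexact projected gradient estimate in the spirit of [3].

Auxiliary sequences are familiar from perturbed iterate analysis [7], including versions with restarts [8]. Zheng and Lamperski [9] compare projected SGD with restarted projected flows, and obtain a slower rate for a different stationarity measure. Our contribution is the choice (2), which we have not seen used for this purpose.

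The ingredients of Appendix B have precedents. Counting activation changes is standard in NTK analysis [11]. Zhou et al. [12] compare networks with kernels over a finite horizon, without a lower bound on Gram eigenvalues. Deducing spectral decay from Hölder continuity of a kernel is classical [13]. The operator decomposition follows the method of [14, 15], and the net over $\Omega$ comes from [1].

## 5 Conclusion and perspectives

**Summary.** Projected biased SGD stays close to an explicit sequence to which the descent lemma applies. This gives the main theorem of [1] in two steps.

**Limitations and future work.** The tracking step relies on Euclidean nonexpansiveness, so it does not cover the mirror methods of [6]. We have not optimized the width exponent or the logarithmic factors in Section 3.

# Appendices

**Roadmap.** Appendix A proves the main theorem from Assumptions A and B. Appendix B is independent of it and proves Proposition 3.1.

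## A Convergence of Projected Biased SGD

### A.1 The hypergradient

*Proof of Proposition 2.1.* The first-order Taylor remainder of $\omega\mapsto g_\omega(z)$ at an increment $\delta$ is at most $\frac L2\|\delta\|^2$, uniformly in $z$. Conditioning on $x$ shows that $\omega\mapsto h^\star_\omega\in L^2$ is differentiable, with derivative $\mathbb E[\partial_\omega g_\omega(z)\mid x]$. Since $\mathcal F(\omega)=\frac12\|h^\star_\omega-b^\star\|_{L^2}^2+\text{const}$, the chain rule gives the formula.

In that formula, the first factor is bounded by $G$ and is $L$-Lipschitz in $\omega$. The second is bounded by $D+B$ and is $G$-Lipschitz. Their product is therefore $\mathcal L$-Lipschitz. ∎

### A.2 Bias and variance

We may assume $e:=e_h+e_b<\infty$. Let $\mathbb E_k$ denote expectation given the estimators and the batches before step $k$. Decompose

$$
\widehat\nabla_k=\nabla\mathcal F(\omega_k)+b_k+\xi_k,\qquad \xi_k=\widehat\nabla_k-\mathbb E_k\widehat\nabla_k .
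$$

Put $\varepsilon=\sup_\omega\|(\hat h_\omega-\hat b)-(h^\star_\omega-b^\star)\|_{L^2}$, so that $\mathbb E\varepsilon^2\le2e$. Comparing (1) with Proposition 2.1 gives $\|b_k\|\le G\varepsilon$. The summands in (1) are conditionally i.i.d., with second moment at most $G^2(D+B+\varepsilon)^2$. Hence

$$
\mathbb E\|b_k\|^2\le\beta^2:=2G^2e,\qquad \mathbb E\|\xi_k\|^2\le\nu^2:=\frac{2G^2}{n_g}\big((D+B)^2+2e\big).\tag{3}
$$

### A.3 Main theorem

*Proof of Theorem 2.2.* Let $\bar\omega_k$ and $w_k$ be as in (2). Set $\alpha=\eta\mathcal L\le\frac12$ and $r_k=\mathcal L\|\omega_k-\bar\omega_k\|$.

**Step 1: The shadow stays close.** Since $\Pi$ is nonexpansive, (1) and (2) give

$$
r_{k+1}\le\|(1-\alpha)\,\mathcal L(\omega_k-\bar\omega_k)-\alpha b_k-\alpha\xi_k\| .
$$

The first two terms are determined before batch $k$ is drawn, and $\mathbb E_k\xi_k=0$. Convexity of $\|\cdot\|^2$ then yields

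$$
\mathbb Er_{k+1}^2\le(1-\alpha)\,\mathbb Er_k^2+\alpha\beta^2+\alpha^2\nu^2 .
$$

As $r_0=0$, induction gives

$$
\mathbb Er_k^2\le\beta^2+\alpha\nu^2\qquad\text{for all }k.\tag{4}
$$

**Step 2: The shadow descends.** By (2), the step $\delta_k=\bar\omega_{k+1}-\bar\omega_k$ minimizes $Q(\delta)=\langle w_k,\delta\rangle+\frac1{2\eta}\|\delta\|^2$ over $\Omega-\bar\omega_k$. We have $\|\nabla\mathcal F(\bar\omega_k)-w_k\|\le2r_k$ and $\frac{\mathcal L}2\le\frac1{4\eta}$. The descent lemma and Young's inequality give

$$
\mathcal F(\bar\omega_{k+1})-\mathcal F(\bar\omega_k)\le\langle w_k,\delta_k\rangle+2r_k\|\delta_k\|+\tfrac1{4\eta}\|\delta_k\|^2\le Q(\delta_k)+4\eta r_k^2 .
$$

Let $u=\Pi(\bar\omega_k-w_k/\mathcal L)-\bar\omega_k$. The variational inequality of the projection, tested at $\bar\omega_k$, reads $\langle w_k,u\rangle\le-\mathcal L\|u\|^2$. By convexity, $\alpha u\in\Omega-\bar\omega_k$, so

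$$
Q(\delta_k)\le Q(\alpha u)\le-\tfrac\eta2\mathcal L^2\|u\|^2 .
$$

Finally, $\bar\omega_k-w_k/\mathcal L=\omega_k-\nabla\mathcal F(\omega_k)/\mathcal L$ implies $\mathcal G_{1/\mathcal L}(\omega_k)=\mathcal L(\omega_k-\bar\omega_k)-\mathcal Lu$. Therefore

$$
\|\mathcal G_{1/\mathcal L}(\omega_k)\|^2\le2r_k^2+2\mathcal L^2\|u\|^2\le\frac4\eta\big(\mathcal F(\bar\omega_k)-\mathcal F(\bar\omega_{k+1})\big)+18r_k^2 .\tag{5}
$$

Average (5) over $k<K$, take expectations and use (4):

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathcal G_{1/\mathcal L}(\omega_k)\|^2\le\frac{4\Delta_{\mathcal F}}{\eta K}+18\big(\beta^2+\eta\mathcal L\nu^2\big).
$$

Substituting (3) proves the theorem. ∎

## B Generalization Bounds in the NTK Regime

We treat $\hat h_\omega$. The case of $\hat b$ is the same with $\Omega$ a single point, $d=1$, labels $y_i$, and $B$ in place of $D$.

Drop the subscripts, and write $t=n^\gamma$ and $\lambda=1/t$. Since $s>\frac1{p+1}$,

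$$
\gamma<1,\qquad 1+t^{1-s}\lesssim t^{p/(p+1)}=n\lambda^s .\tag{6}
$$

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\mathsf K$. Write $\mathsf K_x=\mathsf K(x,\cdot)$, so that $\|\mathsf K_x\|_{\mathcal H}^2\le\kappa:=2+A^2$. Put

$$
\Sigma=\mathbb E[\mathsf K_x\otimes\mathsf K_x],\qquad\widehat\Sigma=\frac1n\sum_i\mathsf K_{x_i}\otimes\mathsf K_{x_i},\qquad\Sigma_\lambda=\Sigma+\lambda .
$$

The kernel flow $\dot f=-\frac1n\sum_i(f(x_i)-g_\omega(z_i))\mathsf K_{x_i}$, started at $0$, equals at time $t$

$$
f^{\mathsf K}_{t,\omega}=q(\widehat\Sigma)\,\frac1n\sum_ig_\omega(z_i)\mathsf K_{x_i},\qquad q(\mu)=\int_0^te^{-\tau\mu}\,d\tau.\tag{7}
$$

### B.1 From the network to the kernel

**Lemma B.1 (Finite-horizon approximation).** *For $1\le t\le m$,*

$$
\mathbb E\sup_\omega\|\hat h_\omega-f^{\mathsf K}_{t,\omega}\|_{L^2}^2\lesssim t^4(t/m)^{1/6}.
$$

*Proof.* **Step 1: The parameters stay in a ball.** The chain rule holds at almost every time, because an absolutely continuous pre-activation has zero derivative almost everywhere on its zero set. The training loss thus has derivative $-\|\dot\theta_\tau\|^2$, and it starts at no more than $D^2/2$. For all $\omega$ and $\tau\le t$, the mean squared residual is therefore at most $D^2$. By Cauchy–Schwarz,

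$$
\theta_\tau\in\Theta:=\{\theta:\|\theta-\theta_0\|^2\le D^2t\}.
$$

**Step 2: The tangent kernel is nearly constant on the ball.** Fix $x$, let $J_\theta(x)=\partial_\theta f_\theta(x)$, and mark initial weights with a superscript $0$. For $\theta\in\Theta$, let $S$ be the set of $j$ with $\sigma'(u_j^\top\tilde x)\ne\sigma'(u_j^{0\top}\tilde x)$. Direct differentiation gives

$$
\|J_\theta(x)-J_{\theta_0}(x)\|^2\lesssim\frac tm+\frac1m\sum_{j\in S}(v_j^0)^2\le\frac tm+\Big(\frac{|S|}m\cdot\frac1m\sum_{j=1}^m(v_j^0)^4\Big)^{1/2}.
$$

For $\epsilon>0$, each $j\in S$ satisfies $\|u_j-u_j^0\|>\epsilon$ or $|u_j^{0\top}\tilde x|\le\epsilon\|\tilde x\|$. At most $D^2t/\epsilon^2$ indices are of the first kind. The number of the second kind does not depend on $\theta$, is independent of $v^0$, and has mean at most $m\epsilon$. Choosing $\epsilon=(t/m)^{1/3}$ gives

$$
\mathbb E\sup_{\theta\in\Theta}\|J_\theta(x)-J_{\theta_0}(x)\|^4\lesssim(t/m)^{1/3}.
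$$

Moreover, $\mathbb E\|J_{\theta_0}(x)\|^4\lesssim1$, and $\langle J_{\theta_0}(x),J_{\theta_0}(x')\rangle$ is an average of $m/2$ i.i.d. terms with mean $\mathsf K(x,x')$ and bounded variance. By Cauchy–Schwarz, for all fixed $x,x'$,

$$
\rho(x,x'):=\sup_{\theta\in\Theta}\big|\langle J_\theta(x),J_\theta(x')\rangle-\mathsf K(x,x')\big|\quad\text{satisfies}\quad\mathbb E\rho(x,x')^2\lesssim(t/m)^{1/6}.\tag{8}
$$

**Step 3: The flows stay close.** Let $\bar\rho(x)^2=\frac1n\sum_i\rho(x,x_i)^2$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. By Step 1, the difference $E_\tau=f_{\theta_\tau}-f^{\mathsf K}_{\tau,\omega}$ obeys

$$
\dot E_\tau(x)=-\frac1n\sum_i\mathsf K(x,x_i)E_\tau(x_i)+\zeta_\tau(x),\qquad|\zeta_\tau(x)|\le D\bar\rho(x),\qquad E_0=0 .
$$

The Gram matrix is positive semidefinite, so $\|E_\tau\|_n\le\tau D\|\bar\rho\|_n$. Integrating the equation at an arbitrary $x$ gives

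$$
|E_t(x)|\le\kappa t^2D\|\bar\rho\|_n+tD\bar\rho(x).
$$

The right side does not involve $\omega$. Square it, take expectations and apply (8), using that the inputs are independent of $\theta_0$. ∎

### B.2 Effective dimension

**Lemma B.2 (Covering bound).** *For $0<\lambda\le1$, we have $N(\lambda):=\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\lesssim\lambda^{-p/(p+1)}$.*

*Proof.* The segment from $\tilde x$ to $\tilde x'$ avoids the open unit ball, so their angle $\vartheta$ is at most $\|x-x'\|$. A Gaussian hyperplane separates them with probability $\vartheta/\pi$. The definition of $\mathsf K$ then gives

$$
\|\mathsf K_x-\mathsf K_{x'}\|_{\mathcal H}^2\le3\|x-x'\|^2+2\|\tilde x\|^2\vartheta/\pi\lesssim\|x-x'\| .
$$

For $\epsilon\le1$, take an $\epsilon$-net of $\mathcal X$ with $\lesssim\epsilon^{-p}$ points. Let $P$ be the orthogonal projection onto the span of their kernel functions. Since $\Sigma\Sigma_\lambda^{-1}$ is dominated by both $I$ and $\Sigma/\lambda$,

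$$
N(\lambda)\le\operatorname{rank}P+\lambda^{-1}\,\mathbb E\|(I-P)\mathsf K_x\|_{\mathcal H}^2\lesssim\epsilon^{-p}+\epsilon/\lambda .
$$

Choose $\epsilon=\lambda^{1/(p+1)}$. ∎

### B.3 Uniform error of the kernel flow

We use Bernstein's inequality in the following form [16, Theorem 3.1 and Section 3.2]. Let $X_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space. If $\|X_i\|\le M$, $V=\sum_i\mathbb EX_i^2$ and $\|V\|\le v$, then

$$
\Pr\Big(\Big\|\sum_iX_i\Big\|>u\Big)\le14\,\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{v+Mu/3}\Big).\tag{9}
$$

It is stated there for $u^2\ge v+Mu/3$; otherwise the right side exceeds $1$. By self-adjoint dilation, it also holds for centered vectors, with $v\ge\sum_i\mathbb E\|X_i\|^2$ and prefactor $28$ [16, Corollary 4.1].

**Lemma B.3 (Kernel rate).** *We have $\mathbb E\sup_\omega\|f^{\mathsf K}_{t,\omega}-h^\star_\omega\|_{L^2}^2\lesssim(d\ln n)^2\lambda^s$.*

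*Proof.* **Step 1: Reduction to one empirical mean.** Define

$$
\varphi_\omega=\Sigma_\lambda^{-1}\mathbb E[g_\omega(z)\mathsf K_x],\qquad\psi_x=\Sigma_\lambda^{-1/2}\mathsf K_x,\qquad\chi_\omega=(g_\omega(z)-\varphi_\omega(x))\,\psi_x .
$$

Let $Z_\omega$ be the average of $\chi_\omega$ over the training sample. Then $\mathbb EZ_\omega=\lambda\Sigma_\lambda^{-1/2}\varphi_\omega$.

If $h^\star_\omega=\sum_ih_ie_i$, then $\varphi_\omega=\sum_i\frac{\mu_i}{\mu_i+\lambda}h_ie_i$, and the $\sqrt{\mu_i}\,e_i$ are orthonormal eigenvectors of $\Sigma$ in $\mathcal H$. Assumption D and $s\le2$ give

$$
\|\mathbb EZ_\omega\|_{\mathcal H}^2\le\|\varphi_\omega-h^\star_\omega\|_{L^2}^2=\sum_i\frac{\lambda^2h_i^2}{(\mu_i+\lambda)^2}\le R^2\lambda^s,\qquad\|\varphi_\omega\|_{\mathcal H}^2=\sum_i\frac{\mu_ih_i^2}{(\mu_i+\lambda)^2}\lesssim1+t^{1-s}.\tag{10}
$$

By (7),

$$
f^{\mathsf K}_{t,\omega}-\varphi_\omega=q(\widehat\Sigma)\,\Sigma_\lambda^{1/2}Z_\omega-te^{-t\widehat\Sigma}\,\Sigma_\lambda^{1/2}\,\mathbb EZ_\omega .
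$$

Both $q(\mu)$ and $te^{-t\mu}$ lie in $[0,2/(\mu+\lambda)]$, and $\|f\|_{L^2}\le\|\Sigma_\lambda^{1/2}f\|_{\mathcal H}$. On the event $\mathcal A=\{\widehat\Sigma+\lambda\succeq\frac12\Sigma_\lambda\}$ we thus have, for every $\omega$,

$$
\|f^{\mathsf K}_{t,\omega}-h^\star_\omega\|_{L^2}\le4\|Z_\omega\|_{\mathcal H}+5R\lambda^{s/2}.\tag{11}
$$

**Step 2: The event $\mathcal A$ is likely.** Note that $\|\psi_x\|^2\le\kappa t$ and $\mathbb E\|\psi_x\|^2=N(\lambda)$. The operators $X_i=\psi_{x_i}\otimes\psi_{x_i}-\Sigma\Sigma_\lambda^{-1}$ are centered, with $\|X_i\|\le\kappa t$ and $\mathbb EX_i^2\preceq\kappa t\,\Sigma\Sigma_\lambda^{-1}$. The event $\mathcal A$ holds whenever $\|\sum_iX_i\|\le n/2$.

Append to each $X_i$ an independent scalar diagonal block $\pm\sqrt{\kappa t}$ with a uniform sign, so that $\|V\|=n\kappa t$ exactly. Then (9) and $\gamma<1$ give

$$
\Pr(\mathcal A^c)\le14(1+\kappa t)\,e^{-3n/(28\kappa t)}\lesssim n^{-3}.
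$$

**Step 3: The mean $Z_\omega$ is uniformly small.** By (6), (10) and Lemma B.2,

$$
\mathbb E\|\chi_\omega\|^2\le8D^2N(\lambda)+2\kappa tR^2\lambda^s\lesssim n\lambda^s,\qquad\|\chi_\omega\|^2\lesssim t(1+t^{1-s})\lesssim n^2\lambda^s .
$$

For fixed $\omega$ and $\ell\ge1$, the vector form of (9), together with (10), gives $\|Z_\omega\|\lesssim\ell\lambda^{s/2}$ with probability at least $1-28e^{-\ell}$.

Take an $n^{-2}$-net of $\Omega$ of size $N_0\le(1+2n^2\operatorname{diam}\Omega)^d$, and set $\ell=\ln(n^3N_0)\lesssim d\ln n$. By Assumption A, $Z_\omega$ is Lipschitz in $\omega$ with constant $G(1+\kappa t)\sqrt{\kappa t}\lesssim n^{3/2}$. Passing to the nearest net point therefore costs $\lesssim n^{-1/2}\le\lambda^{s/2}$. A union bound and (11) show that, outside an event of probability $\lesssim n^{-3}$,

$$
\sup_\omega\|f^{\mathsf K}_{t,\omega}-h^\star_\omega\|_{L^2}\lesssim(d\ln n)\,\lambda^{s/2}.
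$$

On the exceptional event, (7) and $q\le t$ bound the error by $(\kappa t+1)D\lesssim n$. That event contributes $\lesssim n^{-1}\le\lambda^s$ to the expected squared error. ∎

*Proof of Proposition 3.1.* Since $t\le n$ and $m\ge n^{31}$, the bound in Lemma B.1 is $\lesssim n^{-1}\le\lambda^s$. Combine it with Lemma B.3 and recall that $\lambda^s=n^{-s\gamma}$. ∎
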